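# THE SCOPE OF VECTOR VARIATIONAL-LIKE INEQUALITIES WITH COMPLETELY CONTINUOUS ANTISYMMETRIC KERNELS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Wu and Huang solved vector variational-like inequalities with relaxed η-α demipseudomonotone mappings when the kernel η is antisymmetric, convex and completely continuous. We ask which classical variational inequalities can be written in this form, with the same solutions on every closed convex subset of a ball. In an infinite-dimensional reflexive space this is impossible for every demicontinuous strongly monotone or $(S)_+$ operator, even if only the hypotheses on the kernel are kept. For a demicontinuous relaxed monotone operator $T$ on a reflexive space with a Schauder basis, we find the exact local limit. Such a form exists on some ball if and only if $\langle Tx-Ty,x-y\rangle$ is jointly weakly continuous on some ball. It exists with an affine kernel if and only if, on some ball, $T$ is the sum of a skew linear operator and a completely continuous mapping. A Lipschitz strictly monotone operator on $\ell_2$, built from the Kalton–Peck map, separates the two classes.

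*Mathematics subject classification:* 49J40, 47H05, 46B20.

*Key words and phrases:* Vector variational-like inequality; relaxed η-α demipseudomonotone mapping; completely continuous kernel; saddle function; Kalton–Peck map.

## 1. Introduction and Preliminaries

The theory of vector variational inequalities began with Giannessi [8] and was carried to infinite-dimensional spaces by Chen and Yang [4]. Much of its existence theory has grown by weakening monotonicity. Chen [5] treated semimonotone mappings, Fang and Huang [6, 7] relaxed η-α monotone and demipseudomonotone mappings, and Bai, Zhou and Ni [1] relaxed η-α pseudomonotone mappings. Wu and Huang [14, Theorems 3.1 and 3.2] combined these ideas in the vector setting and presented their theorems as generalizations of results in [5, 6, 7]. They require a completely continuous kernel $\eta$. This excludes $\eta(x,y)=x-y$ on an infinite-dimensional ball, but it leaves open whether another kernel, or another ordered space, can describe the same problems.

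The closest earlier work we know is that of Krauss [11], who represented every maximal monotone operator by an antisymmetric saddle function. Thus antisymmetry and convexity are in themselves no obstacle. Concerning weak continuity, Steck [13] gave a monotone operator for which $x\mapsto\langle Tx,x-y\rangle$ is not weakly lower semicontinuous, and Kasyanov [10] recently studied completely continuous perturbations of monotone operators. The last two papers keep the kernel $x-y$.

Here we allow every kernel and every ordered space admitted in Section 3 of [14]. Theorem 2.1 shows that, in infinite dimensions, no improvement which keeps the hypotheses on the kernel can cover a demicontinuous $(S)_+$ problem, in the sense of Definition 1.1 below. For demicontinuous relaxed monotone operators on spaces with a basis, Theorems 2.3 and 3.1 determine what is covered locally by convex and by affine kernels. In that class, deleting all the other hypotheses of [14] gains nothing locally. Theorem 3.2 gives a global answer for affine operators and relaxed monotone polynomials. Theorem 3.3 shows that convex kernels cover strictly more than affine ones.

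Throughout, $X$ is a real infinite-dimensional reflexive Banach space. The Banach space $Y\neq\{0\}$ is ordered by a pointed closed convex cone $P$ with nonempty interior: $y\leqslant y'$ means $y'-y\in P$, and $y<y'$ means $y'-y\in\operatorname{int}P$. A *ball* is a closed ball $B(c,r)$ with $r>0$, and $B_r=B(0,r)$. *Completely continuous* means weak-to-norm continuous. On balls, this and weak continuity can be tested on sequences. *Demicontinuous* means norm-to-weak continuous, and such mappings are locally bounded. An operator $S\in L(X,X^*)$ is *skew* if $S^*=-S$.

For $C\subset K\subset X$, $A:K\times K\to L(X,Y)$, $\eta:K\times K\to X$ and $T:K\to X^*$, we compare the problems
$$u\in C,\qquad \langle A(u,u),\eta(v,u)\rangle\not<0,\quad\forall v\in C,\tag{1.1}$$
$$u\in C,\qquad \langle Tu,v-u\rangle\geqslant0,\quad\forall v\in C.\tag{1.2}$$

**THEOREM A** ([14, Theorem 3.1]). *Let $K$ be nonempty, bounded, closed and convex. Suppose that, for all $w,x,y,z\in K$ and $h\in X$:*

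- (K1) *$\eta(x,y)+\eta(y,x)=0$;*
- (K2) *$\langle A(w,z),\eta(\cdot,y)\rangle$ is convex;*
- (K3) *$\eta(\cdot,y)$ is completely continuous;*
- (M1) *$\langle A(w,y),\eta(x,y)\rangle\not<0$ implies $\langle A(w,x),\eta(x,y)\rangle\geqslant\alpha(x-y)$;*
- (M2) *$\langle A(\cdot,z),h\rangle$ is completely continuous, and $A(w,\cdot)$ is continuous on finite-dimensional sections of $K$;*
- (M3) *$\alpha:X\to Y$ is convex, completely continuous and positively homogeneous of some degree $p>1$.*

*Then (1.1) is solvable for $C=K$.*

Theorem 3.2 of [14] keeps these six hypotheses and adds coercivity for unbounded $K$. The six hypotheses pass to closed convex subsets, so Theorem A solves (1.1) for all such subsets at once. This leads to the following notion.

**DEFINITION 1.1.** A mapping $T$ is *realized* on a ball $K$ if there are $Y,P,A,\eta$ satisfying (K1)–(K3) such that (1.1) and (1.2) have the same solutions for every nonempty closed convex $C\subset K$. It is *fully realized* if (M1)–(M3) also hold for some $\alpha$. The kernel is *affine* if every $\eta(\cdot,y)$ is affine.

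**EXAMPLE 1.1.** Every skew $S$, compact or not, is fully realized on every ball. Take $Y=\mathbb R$, $\alpha=0$, $A\equiv e^*$ and $\eta(x,y)=\langle Sy,x\rangle e$, where $\langle e^*,e\rangle=1$.

**DEFINITION 1.2.** For $T:U\subset X\to X^*$, put $J(x,y)=\langle Tx-Ty,x-y\rangle$. We call $T$

1. *relaxed monotone* (cf. [6]) if $J(x,y)\geqslant\alpha_0(x-y)$ on $U\times U$, where $\alpha_0:X\to\mathbb R$ is weakly sequentially continuous and positively homogeneous of some degree $p>1$;
2. *neutral* on $B\subset U$ if $\langle Tz_n,z_n-z\rangle\to0$ whenever $z_n\rightharpoonup z$ in $B$;
3. *of class $(S)_+$* if $z_n\rightharpoonup z$ in $U$ and $\limsup\langle Tz_n,z_n-z\rangle\leqslant0$ imply $z_n\to z$.

Monotone mappings satisfy (1) with $\alpha_0=0$, and strongly monotone mappings satisfy (3). Weak continuity of $J$ on a ball $B$ always means joint weak continuity on $B\times B$.

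If $J$ is weakly continuous on $B(c,r)$, we may *normalize* $T$ by passing to $T(c+\cdot)-Tc$. Then $T0=0$, and
$$s(x,y):=\langle Tx,y\rangle+\langle Ty,x\rangle=J(x,0)+J(y,0)-J(x,y)\tag{1.3}$$
is weakly continuous on $B_r\times B_r$, with $s(0,y)=0$. Fixing $y$ in (1.3) shows that $T$ is weak-to-weak continuous on $B_r$.

When $X$ has a Schauder basis $(e_i)$, we take $\|e_i\|=1$. We write $e_i^*$ for the coordinate functionals and $\Pi_n$ for the partial sum projections, with $\Pi_0=0$, and we put $\kappa=\sup_n\|\Pi_n\|$.

**LEMMA 1.1.**

(i) *If $x_n^*\rightharpoonup0$ and $\langle x_n^*,b_n\rangle\to0$ for every weakly null $(b_n)$, then $\|x_n^*\|\to0$.*

(ii) *If $L\in L(X,X^*)$ and $\langle La_n,a_n\rangle\to0$ for every weakly null $(a_n)$, then $L+L^*$ is compact.*

(iii) *If $X$ has a basis, $(x_j)$ is bounded and $n_j\to\infty$, then $x_j-\Pi_{n_j}x_j\rightharpoonup0$. Hence $\Pi_n^*\to I$ uniformly on norm compact subsets of $X^*$.*

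*Proof.* (i) Choose unit vectors $u_n$ with $\langle x_n^*,u_n\rangle=\|x_n^*\|$. Along any subsequence with $u_n\rightharpoonup u$, use $b_n=u_n-u$.

(ii) Polarization gives $\langle(L+L^*)a_n,b_n\rangle\to0$ for all weakly null sequences. Now apply (i).

(iii) Every weak cluster point of $x_j-\Pi_{n_j}x_j$ has all coordinates zero. So $\Pi_n^*\to I$ pointwise in norm, and these operators are uniformly bounded. □

**LEMMA 1.2.** *Let $T$ be demicontinuous and relaxed monotone on an open convex set $U$. If $T$ is bounded and neutral on $B(c,3r)\subset U$, then $J$ is weakly continuous on $B(c,r)$.*

*Proof.* Let $z_n\rightharpoonup z$ in $B(c,3r)$ and $Tz_n\rightharpoonup z^*$. By neutrality, the inequality $J(z_n,y)\geqslant\alpha_0(z_n-y)$ gives
$$\langle z^*-Ty,z-y\rangle\geqslant\alpha_0(z-y),\quad\forall y\in U.$$
Put $y=z-th$, divide by $t$ and let $t\downarrow0$. We get $z^*=Tz$. Hence $T$ is weak-to-weak continuous on $B(c,3r)$.

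Now let $x+a_n\rightharpoonup x$ and $y+b_n\rightharpoonup y$ in $B(c,r)$, so that $\|a_n\|,\|b_n\|\leqslant2r$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $u\in B(c,r)$ and sequences $a',b'\in\{\pm a,\pm b\}$, put
$$\beta_u(a',b')=\lim_{\mathcal U}\langle T(u+a_n'),b_n'\rangle.$$
For $u,v\in B(c,r)$, neutrality and weak continuity give
$$\lim_{\mathcal U}J(u+a_n',v+b_n')=J(u,v)-\beta_u(a',b')-\beta_v(b',a')\geqslant\alpha_0(u-v).\tag{1.4}$$
Taking $u=v$, we see that the four numbers $\beta_v(\sigma a,\tau b)+\beta_v(\tau b,\sigma a)$, where $\sigma,\tau=\pm1$, are nonpositive. Their sum is zero because $\beta_v$ is odd in its second argument. So all four vanish. Using this in (1.4) with $a'=a$ and $b'=\pm b$, we obtain
$$|\beta_u(a,b)-\beta_v(a,b)|\leqslant J(u,v)-\alpha_0(u-v).$$
Divide $[x,y]$ into $N$ equal parts and add these inequalities. The values of $J$ telescope, and
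$$|\beta_x(a,b)-\beta_y(a,b)|\leqslant N^{-1}J(x,y)-N^{1-p}\alpha_0(x-y).$$
Since $p>1$, it follows that $\beta_x(a,b)=\beta_y(a,b)=-\beta_y(b,a)$. By (1.4), $\lim_{\mathcal U}J(x+a_n,y+b_n)=J(x,y)$. As $\mathcal U$ was arbitrary, the sequence converges to $J(x,y)$. □

**LEMMA 1.3.** *Let $X$ have a basis and let $K$ be a ball. Let $R:K\to X^*$ be completely continuous. Let $G:K\times K\to\mathbb R$ be antisymmetric, with each $G(\cdot,y)$ convex and weakly continuous. Suppose that*
$$\langle Tu-Ru,v-u\rangle=\lim_{t\downarrow0}t^{-1}G(u+t(v-u),u),\quad\forall u,v\in K.$$
*Then $T$ is fully realized on $K$, with an affine kernel if each $G(\cdot,y)$ is affine. In particular, $S+R$ is fully realized with an affine kernel for every skew $S$.*

*Proof.* The set $R(K)$ is norm compact. By Lemma 1.1(iii), choose $0=n_0<n_1<\cdots$ so that $Q_k=\Pi_{n_{k+1}}-\Pi_{n_k}$ satisfies $\|Q_k^*Rw\|\leqslant4^{-k}$ for $k\geqslant1$ and $w\in K$. Let $\pi:\mathbb N\to\mathbb N\setminus\{1\}$ be the bijection that sends each $n_k+1$ to $n_{k+1}+1$ and fixes all other indices. Put
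$$V_kx=\sum_{n_k<i\leqslant n_{k+1}}e_i^*(x)e_{\pi(i)},\qquad W_kx=\sum_{n_k<i\leqslant n_{k+1}}e_{\pi(i)}^*(x)e_i.$$
These operators have norm at most $4\kappa$, and
$$W_kV_l=\delta_{kl}Q_k,\qquad W_k=Q_kW_k,\qquad W_ke_1=0,\qquad V_k^*e_1^*=0.$$
Take $Y=\mathbb R$, $\alpha=0$ and
$$\eta(x,y)=G(x,y)e_1+\sum_{k\geqslant0}2^{-k}V_k(x-y),\qquad A(w,z)=e_1^*+\sum_{k\geqslant0}2^kW_k^*Rw.$$
Both series converge uniformly, so $\eta(\cdot,y)$ and $A(\cdot,z)$ are completely continuous. Moreover,
$$\langle A(w,z),\eta(x,y)\rangle=G(x,y)+\langle Rw,x-y\rangle.$$
Since $A$ does not depend on $z$, all hypotheses of Theorem A hold. The convex function $\langle A(u,u),\eta(\cdot,u)\rangle$ vanishes at $u$, and its derivative there in the direction $v-u$ is $\langle Tu,v-u\rangle$. Hence (1.1) and (1.2) have the same solutions. For the last assertion, take $G(x,y)=\langle Sy,x\rangle$. □

**LEMMA 1.4.** *Let $X$ have a basis, and let $J$ be weakly continuous on $B=B(c,r)$. Suppose that for each $\varepsilon>0$ there are $L\in L(X,X^*)$ and a ball $B(z,\rho)\subset B$ such that*
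$$\limsup_n|\langle T(z+\rho a_n)-\rho La_n,b_n\rangle|\leqslant\varepsilon\rho\tag{1.5}$$
*for all weakly null $(a_n),(b_n)$ in $B_1$. Then $T-S$ is completely continuous on $B$ for some skew $S$.*

*Proof.* Normalize $T$, which does not affect (1.5). Let $x_n\rightharpoonup x$ in $B_r$ and $b_n\rightharpoonup0$ in $B_1$. Since $s(x_n,rb_n)\to0$ and $T(rb_n)\rightharpoonup0$,
$$\langle Tx_n,b_n\rangle+r^{-1}\langle T(rb_n),x_n-x\rangle\to0.\tag{1.6}$$
Let $L_k$ correspond to $\varepsilon=2^{-k}$. Taking $x_n=z+\rho a_n$ in (1.6), we obtain
$$\limsup_n|r^{-1}\langle T(rb_n),a_n\rangle+\langle L_ka_n,b_n\rangle|\leqslant2^{-k}.\tag{1.7}$$
Thus $\limsup_n|\langle(L_{k+1}-L_k)a_n,b_n\rangle|\leqslant2^{1-k}$ for all weakly null sequences in $B_1$. By Lemma 1.1(iii), there is $m_k$ such that
$$D_k=(I-\Pi_{m_k})^*(L_{k+1}-L_k)(I-\Pi_{m_k})$$
has norm at most $(1+\kappa)^22^{2-k}$.

Put $L=L_1+\sum_{k\geqslant1}D_k$. Then $L-L_k$ is the sum of a finite rank operator and an operator of norm $O(2^{-k})$. So (1.7) gives
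$$r^{-1}\langle T(rb_n),a_n\rangle+\langle La_n,b_n\rangle\to0.$$
By linearity this holds for every weakly null $(a_n)$. With (1.6), it yields $\langle Tx_n-Tx-L(x_n-x),b_n\rangle\to0$. Lemma 1.1(i) shows that $T-L$ is completely continuous.

Finally, $J(ra_n,0)\to0$ for weakly null $(a_n)$ in $B_1$, so $\langle La_n,a_n\rangle\to0$. By Lemma 1.1(ii), we may take $S=(L-L^*)/2$. □

## 2. Vector Variational-Like Inequalities with Completely Continuous Convex Kernels

We first prove the obstruction. It needs no basis, no monotonicity of $T$, and no boundedness or continuity of $A$.

**THEOREM 2.1.** *Let $T:K\to X^*$ be demicontinuous and realized on a ball $K$. Then every nonempty open subset of $\operatorname{int}K$ contains a ball on which $T$ is bounded and neutral. In particular, $T$ is not of class $(S)_+$.*

*Proof.* Put $\Phi_u(v)=\langle A(u,u),\eta(v,u)\rangle$. This mapping is convex, and $\Phi_u(u)=0$. Taking $C=[u,v]$ in Definition 1.1, we find that
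$$\langle Tu,v-u\rangle\geqslant0\ \Longrightarrow\ \Phi_u(v)\not<0,\tag{2.1}$$
$$\langle Tu,v-u\rangle<0\ \Longrightarrow\ \Phi_u(u+t(v-u))<0\ \text{ for some }t\in(0,1].\tag{2.2}$$

Let $V\subset\operatorname{int}K$ be nonempty and open. If $T=0$ on $V$, any ball in $V$ will do. Otherwise, shrink $V$ and choose $h\in X$ and $\mu>0$ so that
$$\|Tz\|\leqslant\mu,\qquad\langle Tz,h\rangle<0,\qquad z+h\in K,\qquad\forall z\in V.$$
Fix $q\in\operatorname{int}P$ and put
$$E_N=\{z\in V:\ \|A(z,z)\|\leqslant N,\ \ \Phi_z(z+h/N)\leqslant-q/N^2\}.$$
For each $z\in V$, (2.2) gives $\Phi_z(z+th)\leqslant-\varepsilon q$ for some $t,\varepsilon>0$. By convexity, $\Phi_z(z+h/N)\leqslant-\varepsilon q/(tN)$ for $N\geqslant1/t$. Hence the sets $E_N$ cover $V$. By Baire's theorem, some $E_N$ is dense in a ball $B(c,3r)\subset V$.

Suppose that $T$ is not neutral on $B(c,r)$. Then there are $\varepsilon>0$ and $z_n\rightharpoonup z$ in $B(c,r)$ with $|\langle Tz_n,z_n-z\rangle|>\varepsilon$. The function $x\mapsto\langle Tx,x-z\rangle$ is norm continuous on $V$. So, moving $z_n$ by less than $1/n$, we may assume that $z_n\in E_N\cap B(c,r)$.

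Put $d_n=z_n-z$. For $i,j\in[-1,2]$, the points $z+id_n$ and $z+jd_n$ lie in $B(c,3r)$, and we define
$$g_n(i,j)=\langle A(z_n,z_n),\eta(z+id_n,z+jd_n)\rangle.$$
By (K1) and (K2), $g_n$ is antisymmetric, convex in $i$ and concave in $j$. Therefore
$$g_n(2,1)+g_n(2,-1)\leqslant2g_n(2,0),\qquad 3g_n(0,-1)\leqslant g_n(2,-1)+2g_n(-1,-1)=g_n(2,-1).$$
It follows that
$$\Phi_{z_n}(z_n+d_n)=g_n(2,1)\leqslant2g_n(2,0)+3g_n(-1,0),\qquad\Phi_{z_n}(z_n-d_n)=-g_n(1,0).\tag{2.3}$$
By (K3) and $\|A(z_n,z_n)\|\leqslant N$, we have $g_n(i,0)\to0$ in norm for each $i$.

Choose $v_n\in\{z_n+d_n,z_n-d_n\}$ with $\langle Tz_n,v_n-z_n\rangle>\varepsilon$. By (2.3), $\Phi_{z_n}(v_n)\leqslant\delta_n$, where $\delta_n\to0$ in $Y$. Fix $\theta\in(0,1)$ with $\theta\mu\|h\|\leqslant(1-\theta)\varepsilon$, and put
$$y_n=\theta(z_n+h/N)+(1-\theta)v_n.$$
Then $\langle Tz_n,y_n-z_n\rangle\geqslant0$, whereas for large $n$
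$$\Phi_{z_n}(y_n)\leqslant-\theta q/N^2+(1-\theta)\delta_n<0.$$
This contradicts (2.1), so $T$ is neutral on $B(c,r)$.

Every ball of $X$ contains a sequence that converges weakly but not in norm. Hence a mapping that is neutral on a ball is not of class $(S)_+$. □

The next theorem constructs kernels. It does not assume monotonicity either.

**THEOREM 2.2.** *Let $X$ have a basis. If $T$ is bounded and $J$ is weakly continuous on $B(c,6\kappa r)$, then $T$ is fully realized on $B(c,r)$.*

*Proof.* We construct $G$ and $R$ for Lemma 1.3. A constant can be absorbed into $R$, so we may normalize $T$. Write $B=B_{6\kappa r}$.

*Step 1: a saddle function.* By (1.3), Lemma 1.1(iii) and weak compactness, there are $0=n_0<n_1<\cdots$ such that $Q_k=\Pi_{n_{k+1}}-\Pi_{n_k}$ satisfies
$$|s(Q_kx,w)|\leqslant2^{-k},\quad\forall x\in B_{3r},\ w\in B,\ k\geqslant1.\tag{2.4}$$
For $k\geqslant0$, put $f_k(x,w)=\langle Tw,Q_kx\rangle$. Since $Q_k$ has finite rank, $Q_k^*T$ is completely continuous on $B$. Again by Lemma 1.1(iii) and weak compactness, there is $m_k\geqslant1$ such that
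$$|f_k(x,\Pi_{m_k}y)-f_k(x,y)|\leqslant2^{-k},\quad\forall x,y\in B_{3r}.\tag{2.5}$$
On the finite-dimensional ball $F_k=B\cap\Pi_{m_k}X$, define
$$h_k(x,w)=\sup\sum_it_if_k(x,w_i),$$
where the supremum is over all finite convex combinations $w=\sum_it_iw_i$ with $w_i\in F_k$.

The function $h_k$ is convex in $x$ and concave in $w$. In particular, it is continuous in $w$ on the relative interior of $F_k$, which contains $\Pi_{m_k}B_{3r}$. Also
$$|h_k(x,w)-h_k(x',w)|\leqslant\sup_B\|T\|\cdot\|Q_k(x-x')\|.$$
So $h_k(x,\Pi_{m_k}y)$ is jointly weakly continuous on $B_{3r}\times B_{3r}$, as is $f_k(x,y)$.

Let $k\geqslant1$ and $x\in B_{3r}$. By (2.4), $f_k(x,\cdot)$ is within $2^{-k}$ of the linear function $-\langle TQ_kx,\cdot\rangle$. Hence $0\leqslant h_k-f_k\leqslant2^{1-k}$, and (2.5) gives
$$|h_k(x,\Pi_{m_k}y)-f_k(x,y)|\leqslant3\cdot2^{-k},\quad\forall x,y\in B_{3r}.$$
Since $\sum_kf_k(x,y)=\langle Ty,x\rangle$, the series $H(x,y)=\sum_{k\geqslant0}h_k(x,\Pi_{m_k}y)$ converges. Its sum is convex in $x$ and concave in $y$. By uniform convergence of the differences, $H(x,y)-\langle Ty,x\rangle$ is jointly weakly continuous.

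Put $G_0(x,y)=\frac12(H(x,y)-H(y,x))$. This function is antisymmetric and convex in $x$. By (1.3),
$$G_0(x,y)=\langle Ty,x-y\rangle+\omega(x,y),\tag{2.6}$$
where $\omega$ is jointly weakly continuous on $B_{3r}\times B_{3r}$ and $\omega(y,y)=0$. In particular, $G_0$ is bounded.

*Step 2: smoothing on the diagonal.* We use the familiar device of averaging over a Hilbert cube (see [2, Chapter 6]). Let $\zeta=r\sum_{i\geqslant1}2^{-i}\tau_ie_i$, where the $\tau_i$ are independent and uniformly distributed on $[-1,1]$. Put
$$G(x,y)=\mathbb E\,G_0(x+\zeta,y+\zeta),\qquad x,y\in B_{2r}.$$
Then $G$ is bounded and antisymmetric. Each $G(\cdot,y)$ is convex and, by dominated convergence, weakly continuous.

Fix $i$. For $w\in B_{2r}$, let $d^-(w)\leqslant d^+(w)$ be the one-sided derivatives of $t\mapsto G_0(w+te_i,w)$ at $0$. If $t>0$ and $w+te_i\in B_{2r}$, then
$$t\,d^+(w)\leqslant G_0(w+te_i,w)=-G_0(w,w+te_i)\leqslant t\,d^-(w+te_i).$$
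Along a line parallel to $e_i$, the open intervals $(d^-,d^+)$ are therefore disjoint, so only countably many are nonempty. By Fubini's theorem, for each $y\in B_r$ we have $d^-(y+\zeta)=d^+(y+\zeta)$ almost surely. The difference quotients for $0<|t|\leqslant r$ are bounded by $\sup|G_0|/r$. Hence $t\mapsto G(y+te_i,y)$ is differentiable at $0$.

Since this holds for every $i$, the continuous convex function $G(\cdot,y)$ has exactly one subgradient $My$ at $y$. This subgradient is its Gâteaux derivative there, and $\|My\|\leqslant\sup|G|/r$.

*Step 3: $T-M$ is completely continuous on $B_r$.* Let $y_n\rightharpoonup y$ in $B_r$. For $z\in B_r$, (2.6) gives
$$\langle My_n,z\rangle\leqslant G(y_n+z,y_n)=\mathbb E\big[\langle T(y_n+\zeta),z\rangle+\omega(y_n+z+\zeta,y_n+\zeta)\big].\tag{2.7}$$
The right side tends to $G(y+z,y)$. So every weak cluster point of $(My_n)$ is a subgradient of $G(\cdot,y)$ at $y$, and $My_n\rightharpoonup My$.

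Next let $z_n\rightharpoonup0$ in $B_r$. For each value of $\zeta$,
$$\langle T(y_n+\zeta)-Ty_n,z_n\rangle=s(z_n,y_n+\zeta)-s(z_n,y_n)-\langle Tz_n,\zeta\rangle\to0,$$
and $\omega(y_n\pm z_n+\zeta,y_n+\zeta)\to0$. Taking $z=\pm z_n$ in (2.7) and using dominated convergence, we get $\langle My_n-Ty_n,z_n\rangle\to0$. By Lemma 1.1(i), $(T-M)y_n\to(T-M)y$ in norm.

Lemma 1.3 now applies with $R=T-M$. □

**THEOREM 2.3.** *Let $X$ have a basis, let $U\subset X$ be open and convex, and let $T:U\to X^*$ be demicontinuous and relaxed monotone. The following are equivalent:*

(a) *$T$ is fully realized on some ball in $U$;*

(b) *$T$ is realized on some ball in $U$;*

(c) *$T$ is neutral on some ball in $U$;*

(d) *$\langle Tx-Ty,x-y\rangle$ is jointly weakly continuous on some ball in $U$.*

*If $U=X$ and $T$ is bounded and neutral on every ball, then $T$ is fully realized on every ball.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 2.1. The balls in (c) and (d) can be shrunk so that $T$ is bounded on them. Then Lemma 1.2 gives (c)$\Rightarrow$(d), and Theorem 2.2 gives (d)$\Rightarrow$(a). The same two results, with arbitrary radii, give the last assertion. □

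**REMARK 2.1.** Theorem 2.1 excludes the nearest point problem ($T=I$) in Hilbert space, although the identity is monotone and continuous. So no change of $Y,P,A,\eta$ makes Theorems 3.1 and 3.2 of [14] contain the semimonotone theory of [5], in the sense of Definition 1.1.

**REMARK 2.2.** In Theorem 2.1 one must pass to a smaller ball. On $B_2\subset\ell_2$, the monotone mapping $Tx=((x_i-1)_+)_i$ is fully realized by
$$A(w,z)=(i(z_i-1)_+)_i,\qquad\eta(x,y)=((x_i-y_i)/i)_i,\qquad\alpha=0.$$
Here $A(w,\cdot)$ is continuous because locally only finitely many of its coordinates are nonzero. Yet $\langle T(2e_n),2e_n\rangle=2$, so $T$ is not neutral on $B_2$.

**REMARK 2.3.** The condition $p>1$ in Definition 1.2 cannot be replaced by $p=1$ in Theorem 2.3. Let $S$ be a skew isometry of $\ell_2$, let $\|e\|=1$, and put $Tx=\langle x,e\rangle Sx$ on the open unit ball. Then
$$J(x,y)=\langle x-y,e\rangle\langle Sy,x\rangle\geqslant-|\langle x-y,e\rangle|.$$
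The data $A(w,z)=\langle w,e\rangle e$ and $\eta(x,y)=\langle Sy,x\rangle e$ fully realize $T$. However, $J(x+\rho Se_n,y+\rho e_n)\to J(x,y)+\rho^2\langle x-y,e\rangle$, so (d) fails.

## 3. Vector Variational-Like Inequalities with Completely Continuous Affine Kernels

In this section $X$ has a Schauder basis. We determine what is lost when the kernel is required to be affine.

**THEOREM 3.1.** *Let $U\subset X$ be open and convex, and let $T:U\to X^*$ be demicontinuous and relaxed monotone. The following are equivalent:*

(a) *$T$ is fully realized with an affine kernel on some ball in $U$;*

(b) *$T$ is realized with an affine kernel on some ball in $U$;*

(c) *for some skew $S$, the mapping $T-S$ is completely continuous on some ball in $U$.*

*If $T$ is Fréchet differentiable at a dense set of points, these conditions are also equivalent to those of Theorem 2.3.*

*Proof.* Lemma 1.3 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear. Suppose that (b) holds on a ball $K$. By Theorem 2.1 and Lemma 1.2, $J$ is weakly continuous on a ball $B\subset\operatorname{int}K$. We verify (1.5).

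By (K1) and (K3), $\eta$ extends to a separately continuous biaffine mapping on $X\times X$. Thus
$$\eta(z+a,z+b)=\eta(z+a,z)+\eta(z,z+b)+\eta_2(a,b),\tag{3.1}$$
where $\eta_2$ is bilinear, antisymmetric and independent of $z$. It is bounded by the uniform boundedness principle.

Choose a nonzero $\xi\in Y^*$ that is nonnegative on $P$. It is positive on $\operatorname{int}P$. Let $x\in B$ with $Tx\neq0$. By (2.2), the linear functional $h\mapsto\xi\langle A(x,x),\eta(x+h,x)\rangle$ is negative wherever $Tx$ is negative. So it is a positive multiple of $Tx$. Consequently there is $\psi:B\to X^*$, with $\psi(x)=0$ when $Tx=0$, such that
$$\langle Tx,h\rangle=\langle\psi(x),\eta(x+h,x)\rangle,\quad\forall x\in B,\ h\in X.\tag{3.2}$$

Let $\varepsilon>0$. Since $X^*$ is separable, Baire's theorem gives $\psi_0\in X^*$ and a ball $B(z,2\rho)\subset B$ in which $E=\{x\in B:\|\psi(x)-\psi_0\|\leqslant\varepsilon\}$ is dense. Let $(a_n),(b_n)$ be weakly null in $B_1$. By demicontinuity, choose $z_n\in E\cap B(z,\rho)$ with
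$$\|z_n-z-\rho a_n\|\to0,\qquad\langle Tz_n-T(z+\rho a_n),b_n\rangle\to0.$$
From (3.1), (K1) and (K3), we have $\eta(z_n+\rho b_n,z_n)=\rho^2\eta_2(b_n,a_n)+o(1)$ in norm. So (3.2) gives
$$\langle T(z+\rho a_n),b_n\rangle=\rho\langle\psi(z_n),\eta_2(b_n,a_n)\rangle+o(1).$$
Define $L$ by $\langle La,b\rangle=\langle\psi_0,\eta_2(b,a)\rangle$. Then (1.5) holds with $\varepsilon\|\eta_2\|$ in place of $\varepsilon$, and Lemma 1.4 gives (c).

For the last assertion, let $J$ be weakly continuous on a ball. At an interior point $z$ of Fréchet differentiability, (1.5) holds with $L=T'(z)$ and small $\rho$. Lemma 1.4 again gives (c). □

**THEOREM 3.2.** *Let $T:X\to X^*$ be a continuous polynomial that is either relaxed monotone or of degree at most one. The following are equivalent:*

(a) *$T$ is realized on some ball;*

(b) *$T$ is fully realized on every ball;*

(c) *for some skew $S$, the mapping $T-S$ is completely continuous on every ball.*

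*For $Tx=Lx+f$, they hold if and only if $L+L^*$ is compact.*

*Proof.* By Lemma 1.3, (c)$\Rightarrow$(b)$\Rightarrow$(a). Assume (a). By Theorem 2.1, $T$ is neutral on a ball $B(c,r)$. For $z\in X$ and $d_n\rightharpoonup0$, consider
$$(t_1,t_2)\mapsto\langle T(c+t_1(z-c)+t_2d_n),d_n\rangle.$$
These polynomials have bounded degree, and they tend to zero for all small $t_1,t_2>0$. So they tend to zero at $(1,1)$, and $T$ is neutral on $X$.

If $Tx=Lx+f$, Lemma 1.1(ii) shows that $L+L^*$ is compact. This is equivalent to (c), because $L+L^*=(L-S)+(L-S)^*$ for skew $S$, and one may take $S=(L-L^*)/2$.

If $T$ is relaxed monotone, apply Lemma 1.2 and then Lemma 1.4 with $z=0$ and $L=T'(0)$. For each $n$ we get a skew $S_n$ such that $T-S_n$ is completely continuous on $B_n$. Each $S_n-S_1$ is then compact, so (c) holds with $S=S_1$. □

Theorems 3.1 and 3.2 might suggest that, for monotone problems, Theorem A only covers completely continuous perturbations of skew operators. The next example shows otherwise. Its blocks are truncated and rotated forms of the map $\zeta\mapsto\zeta\ln|\zeta|$ of Kalton and Peck [9], and the averaging over signs is the usual test that this map is far from linear. The derivative estimate goes back to Cazenave and Haraux [3]. Related slow rotations were used for almost isometries by Matoušková [12].

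**THEOREM 3.3.** *There is a Lipschitz, strictly monotone and everywhere Gâteaux differentiable mapping $T:\ell_2\to\ell_2$ that is fully realized on every ball, but is not realized with an affine kernel on any ball. On no ball is $T$ the sum of a bounded linear operator and a completely continuous mapping.*

*Proof.* Write $\ell_2=\bigoplus_{k\geqslant1}H_k$, where $H_k=\mathbb C^{N_k}$ carries the real inner product and $N_k\geqslant e^{4k}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\leqslant\chi'\leqslant2$. Put $\theta_k(t)=\chi(2+k^{-1}\ln t)$ and $\theta_k(0)=0$. Then
$$\theta_k=0\text{ on }[0,e^{-2k}],\qquad\theta_k=1\text{ on }[e^{-k},\infty),\qquad0\leqslant t\theta_k'(t)\leqslant2/k.$$
Let $T$ act on each coordinate of $H_k$ by the smooth mapping
$$\varphi_k(\zeta)=\mathrm i\,\theta_k(|\zeta|)\zeta+3\zeta/k.$$

The real derivative $\varphi_k'(\zeta)h$ equals $\mathrm i\,\theta_k(|\zeta|)h+3h/k$ plus a term of modulus at most $2|h|/k$. Hence $T$ is $6$-Lipschitz, and it is Gâteaux differentiable by dominated convergence. Writing $x^k$ for the component of $x$ in $H_k$, we also get
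$$\sum_k\frac1k\|x^k-y^k\|^2\leqslant J(x,y)\leqslant\sum_k\frac5k\|x^k-y^k\|^2.$$
The lower bound gives strict monotonicity. Since each $H_k$ is finite-dimensional, the upper bound gives $J(z_n,z)\to0$ whenever $z_n\rightharpoonup z$. So $T$ is neutral on $\ell_2$. By Theorem 2.3, it is fully realized on every ball.

Suppose that $L$ is bounded and linear and that $T-L$ is completely continuous on $B(c,r)$. Passing to a smaller ball, we may assume that $c$ is finitely supported and $r\leqslant1$. For large $k$ and $x\in H_k$, we have $T(c+x)-Tc=Tx$. Any bounded sequence with $k$-th term in $H_k$ is weakly null. Therefore
$$\varepsilon_k:=r^{-1}\sup\{\|Tx-Lx\|:\ x\in H_k,\ \|x\|\leqslant r\}\to0.$$

Take $k$ with $e^{-k}\leqslant r$ and $\varepsilon_k<1/2$. Let $u_1,\dots,u_{N_k}$ be the coordinate vectors of $H_k$. Since $T(ru_j)=r(\mathrm i+3/k)u_j$,
$$\langle Lu_j,\mathrm iu_j\rangle\geqslant1-\varepsilon_k.\tag{3.3}$$
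For $\sigma\in\{-1,1\}^{N_k}$, put $x_\sigma=N_k^{-1/2}\sum_j\sigma_ju_j$. The coordinates of $rx_\sigma$ have modulus at most $e^{-2k}$. Hence $T(rx_\sigma)=3rx_\sigma/k$, and
$$\langle Lx_\sigma,\mathrm ix_\sigma\rangle\leqslant\varepsilon_k.\tag{3.4}$$
The average of the left side of (3.4) over $\sigma$ equals the average of the left side of (3.3) over $j$. Thus $1-\varepsilon_k\leqslant\varepsilon_k$, a contradiction.

This proves the last assertion. By Theorem 3.1, no affine kernel realizes $T$ on any ball. □

**REMARK 3.1.** Theorem 3.3 shows that condition (d) of Theorem 2.3 cannot be strengthened to condition (c) of Theorem 3.1, even for Lipschitz monotone operators on Hilbert space. It also shows that Fréchet differentiability in Theorem 3.1 cannot be weakened to Gâteaux differentiability.

## REFERENCES

[1] M. R. BAI, S. Z. ZHOU AND G. Y. NI, *Variational-like inequalities with relaxed η-α pseudomonotone mappings in Banach spaces*, Appl. Math. Lett., **19** (2006), 547–554.

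[2] Y. BENYAMINI AND J. LINDENSTRAUSS, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

[3] T. CAZENAVE AND A. HARAUX, *Équations d'évolution avec non linéarité logarithmique*, Ann. Fac. Sci. Toulouse Math. (5), **2** (1980), 21–51.

[4] G. Y. CHEN AND X. Q. YANG, *The vector complementary problem and its equivalences with the weak minimal element in ordered spaces*, J. Math. Anal. Appl., **153** (1990), 136–158.

[5] Y. Q. CHEN, *On the semimonotone operator theory and applications*, J. Math. Anal. Appl., **231** (1999), 177–192.

[6] Y. P. FANG AND N. J. HUANG, *Variational-like inequalities with generalized monotone mappings in Banach spaces*, J. Optim. Theory Appl., **118** (2003), 327–338.

[7] Y. P. FANG AND N. J. HUANG, *The vector F-complementary problems with demipseudomonotone mappings in Banach spaces*, Appl. Math. Lett., **16** (2003), 1019–1024.

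[8] F. GIANNESSI, *Theorems of alternative, quadratic programs and complementarity problems*, in: Variational Inequalities and Complementarity Problems, Wiley, New York, 1980, 151–186.

[9] N. J. KALTON AND N. T. PECK, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc., **255** (1979), 1–30.

[10] P. O. KASYANOV, *Compact moduli of continuity and semibounded variation of nonlinear operators*, arXiv:2612.25675 (2026).

[11] E. KRAUSS, *A representation of maximal monotone operators by saddle functions*, Rev. Roumaine Math. Pures Appl., **30** (1985), 823–837.

[12] E. MATOUŠKOVÁ, *Almost isometries of balls*, J. Funct. Anal., **190** (2002), 507–525.

[13] D. STECK, *Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity*, arXiv:1810.03995 (2018).

[14] K. Q. WU AND N. J. HUANG, *Vector variational-like inequalities with relaxed η-α pseudomonotone mappings in Banach spaces*, J. Math. Inequal., **1** (2007), 281–290.
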